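\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Selecting from large matrices]
{Selecting from large matrices: nearly sharp lower bounds
in the $\ell_2 \to \ell_p$ norms, $2<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far the norm of a matrix can be reduced by keeping $q$ well
chosen columns. In the spectral norm, the estimate of Rudelson and Vershynin
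for random columns carries a factor $\sqrt{\log q}$, which the best columns
avoid by a theorem of Kashin and Tzafriri. We show that in the
$\ell_2 \to \ell_p$ norm, for every fixed $2<p<\infty$, even the {\em best
columns} need a factor $(\log q)^{1/2-o(1)}$ in the worst case. Random columns
are known to achieve $O(\sqrt{\log q})$, so the exponent is optimal. For every
fixed $0<\theta<1/2$ we construct matrices with $n$ unit columns and norm
$(\log n)^{1/2-o(1)}$, in which any proportion $\delta$ of the columns retains
at least $\delta^\theta$ of the norm. For the same $p$, we show that the worst
case sample size $O(r \log r)$ in the {\em law of large numbers} for rank one
operators cannot be brought below $r (\log r)^{1-o(1)}$ by any choice of sample
points and nonnegative weights. The examples are random families of products
of biased random variables, and we analyze them with hypergraph containers.
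\end{abstract}

\maketitle

\section{Introduction}

This paper compares the best submatrices of a large matrix with the random
ones. Rudelson and Vershynin \cite{RV} proved two estimates on random sampling
in the spectral norm, and each of them contains a logarithm:
\begin{enumerate}
\item the norm of $q$ random columns is controlled by their natural share of
  the norm of the matrix, plus $\sqrt{\log q}$ times the length of the columns;
\item the second moment matrix of a bounded random vector is approximated by
  $O(r \log r)$ independent samples, where $r$ plays the role of the
  numerical rank.
\end{enumerate}
They also showed that random samples need both logarithms. What can still be
improved is the choice of the sample, and in the spectral norm a deliberate
choice removes both. The two random estimates remain true if the columns are
measured in $\ell_p$, $2<p<\infty$. We show that the improvement does not. For
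every such $p$, however close to $2$, there are examples in which no choice of
the sample saves a fixed power of the logarithm.

\subsection{The $\ell_2 \to \ell_p$ norm: the best submatrices}

Let $A$ be a real matrix with columns $A_1,\ldots,A_n$, and let $A|_Q$ be
the submatrix formed by the columns with indices in $Q$. If $Q$ is a random set
of expected cardinality $q \ge 2$, then \cite[Theorem 1.8]{RV}, read for
columns, gives
\begin{equation}\label{RV}
  \E \|A|_Q\|_{2 \to 2}
  \le C \Big( \sqrt{\frac{q}{n}} \, \|A\|_{2 \to 2}
      + \sqrt{\log q} \, \max_i \|A_i\|_2 \Big).
\end{equation}
In their discussion of this bound, Rudelson and Vershynin mention two related
results. Kashin and Tzafriri \cite{KT}, extending a theorem of Lunin \cite{L},
found a set $Q$ of cardinality $q$ for which the factor $\sqrt{\log q}$ is
absent; see \cite{Tr} for a proof. Talagrand \cite{T} estimated random
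restrictions of operators from $\ell_2^n$ to any $2$-smooth space, such as
$\ell_p$ with $2<p<\infty$, and there the decay in $q/n$ is only logarithmic.
Can the two results be combined? That is, does a well chosen submatrix decay at
the rate $\sqrt{q/n}$, with no logarithmic term, when the range is $\ell_p$?

To measure this, let $\kappa_p(q)$ be the smallest number $\kappa$ such that
every matrix $A$ with $n \ge q$ columns, and any number of rows, has a set $Q$
of exactly $q$ columns with
\begin{equation}\label{kappa}
  \|A|_Q\|_{2 \to p}
  \le \kappa \Big( \sqrt{\frac{q}{n}} \, \|A\|_{2 \to p}
      + \max_i \|A_i\|_p \Big).
\end{equation}
The theorem of Kashin and Tzafriri implies that $\kappa_2(q)$ is bounded by an
absolute constant. Our main result says that the order of growth jumps as soon
as $p$ exceeds $2$.

\begin{theorem}\label{t: best}
  Let $2<p<\infty$. Then for all sufficiently large $q$,
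  $$
  \sqrt{\log q} \; \exp \big( -C \sqrt{\log \log q} \big)
  \le \kappa_p(q) \le C \sqrt{\log q},
  $$
  where $C$ depends only on $p$.
\end{theorem}

\begin{remark}[Optimality]
  The new part is the lower bound. The upper bound is attained by a random set.
  It follows from the argument of \cite{RV} and an inequality of Gu\'edon,
  Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT}, which builds on
  \cite{GR}; see Section~\ref{s: optimality}. Thus
  $\kappa_p(q) = (\log q)^{1/2-o(1)}$ for every fixed $2<p<\infty$. We do not
  know whether the factor $\exp(-C\sqrt{\log\log q})$ can be removed.
\end{remark}

For a Banach space $E$, define $\kappa_E(q)$ in the same way, with vectors of
$E$ as columns. Theorem~\ref{t: best} shows that a substantial gain over
$\sqrt{\log q}$ is possible only in spaces close to Hilbert space.

\begin{corollary}\label{c: Banach}
  Let $E$ be an infinite dimensional real Banach space. Assume that
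  $\kappa_E(q) = O((\log q)^\gamma)$ for some $\gamma < 1/2$. Then $E$ has type
  $2-\e$ and cotype $2+\e$ for every $\e \in (0,1)$.
\end{corollary}

\subsection{The $\ell_u \to \ell_p$ norms: matrices with almost no decay}

One might hope to keep some polynomial decay by giving up the exponent $1/2$
of $q/n$ in \eqref{kappa}. This is not possible. The obstruction also appears
in other operator norms, so we state it for a general domain $\ell_u^n$. We
write $u' = u/(u-1)$.

\begin{theorem}\label{t: no decay}
  Let $1<p<\infty$, $p \ne 2$, let $1 < u \le \min(2,p)$ and $0<\theta<1$. For
  every sufficiently large $n$ there is a matrix $A$ with $n$ columns, each of
  norm one in $\ell_p$, such that
  \begin{equation}\label{large norm}
    \|A\|_{u \to p} \ge (\log n)^{1/u'} \exp \big( -C \sqrt{\log\log n} \big),
  \end{equation}
  and for every nonempty set $Q$ of columns,
  \begin{equation}\label{no decay}
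    \|A|_Q\|_{u \to p} \ge \Big( \frac{|Q|}{n} \Big)^{\theta} \|A\|_{u \to p}.
  \end{equation}
  The constant $C$ and the threshold for $n$ depend only on $p$, $u$ and
  $\theta$.
\end{theorem}

\begin{remark}[Optimality]\label{r: no decay}
  Let $u=2<p$ and $\theta<1/2$. Then every matrix with unit columns that
  satisfies \eqref{no decay} has norm $O(\sqrt{\log n})$, see
  Section~\ref{s: optimality}. So the exponent in \eqref{large norm} is optimal
  in this case. We make no such claim for $u<2$, a range that includes the
  operator norms $\ell_p \to \ell_p$ for $1<p<2$.
\end{remark}

\begin{remark}[The Kadison--Singer problem]
  By the theorem of Marcus, Spielman and Srivastava \cite{MSS}, the columns of a
  matrix with unit Euclidean columns can be split into $h$ classes, each of
  spectral norm at most $h^{-1/2} \|A\|_{2 \to 2} + 1$. For the matrices of
  Theorem~\ref{t: no decay}, every such partition has a class of norm at least
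  $h^{-\theta} \|A\|_{u \to p}$, while $\|A\|_{u \to p} \to \infty$. Hence this
  form of the Kadison--Singer theorem fails in the $\ell_2 \to \ell_p$ norm for
  every $2<p<\infty$, even if arbitrary constants are allowed in both terms.
\end{remark}

\subsection{The law of large numbers: the best points and weights}

For a symmetric matrix $S$, put
$$
\|S\|_{(p)} = \sup_{\|f\|_{p'} \le 1} |\ip{Sf}{f}|.
$$
This is equivalent to the $\ell_{p'} \to \ell_p$ operator norm, and for $p=2$
it is the spectral norm. Consider a random vector $y$ such that
\begin{equation}\label{normalization}
  \|y\|_p \le \sqrt{r} \quad \text{almost surely},
  \qquad \|\E \, y \otimes y\|_{(p)} \le 1.
\end{equation}
For $p=2$, the average of $O(r \log r)$ independent copies of $y \otimes y$ is
within $1/2$ of the mean in expectation \cite[Theorem 3.1]{RV}. This is the
source of the sample complexity of the low rank approximations in \cite{RV}.
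The same holds for $2<p<\infty$, with a constant that depends on $p$
\cite[Theorem 2]{GMPT}.

If $p=2$ and we may choose the points and their weights, then $O(r)$ points
suffice. This was proved by Batson, Spielman and Srivastava \cite{BSS} in terms
of the dimension, and by Cohen, Nelson and Woodruff \cite{CNW} in terms of the
numerical rank. For $p>2$ this freedom is of little help.

\begin{theorem}\label{t: weights}
  Let $2<p<\infty$. For every sufficiently large $r$ there is a finitely
  supported random vector $y$ in a finite dimensional $\ell_p$ space, which
  satisfies \eqref{normalization} and has the following property. If points
  $y_1,\ldots,y_d$ from the support of $y$ and weights $w_1,\ldots,w_d \ge 0$
  satisfy
  \begin{equation}\label{approximation}
    \Big\| \sum_{i=1}^d w_i \, y_i \otimes y_i - \E \, y \otimes y \Big\|_{(p)}
    \le \frac{1}{2},
  \end{equation}
  then
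  $$
  d \ge r \log r \cdot \exp \big( -C \sqrt{\log\log r} \big),
  $$
  where $C$ depends only on $p$.
\end{theorem}

Ivanov, Nasz\'odi and Polyanskii \cite{INP} showed that the linear bound of
\cite{BSS} fails in the spectral norm for averages of positive semidefinite
matrices of arbitrary rank. In Theorem~\ref{t: weights} the summands have rank
one, and it is the norm that changes.

\subsection{Almost parallel columns}

The closest earlier examples that we know concern sets of characters. Lewko and
Lewko \cite{LL}, continuing Ramsey type constructions of Meyer and Erd\H{o}s,
found $\Lambda(4)$ sets with no large arithmetically simple subsets. An argument
of Bourgain, presented in the appendix of \cite{GMPT}, finds a coset of size
about $\log n$ in every dense subset of the first $n$ Walsh functions. It gives
a lower bound for the comparison of the $L_1$ and $L_2$ norms. A coset of $s$
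characters has $\ell_2 \to L_p$ norm $s^{1/2-1/p}$. So cosets of logarithmic
size cannot reach the exponent $1/2$, and their effect fades as $p \to 2$. We
know of no earlier lower bound for $\kappa_p(q)$.

To reach the exponent $1/2$, we make every dense set of columns contain about
$\log n$ columns that are almost parallel. In a Hilbert space, a unit column is
almost parallel to only $O(\|A\|^2)$ others, and one can avoid them. In $L_p$,
a column can belong to an arbitrarily large number of almost parallel bundles
while the norm of the matrix stays bounded. The reason is that for $p \ne 2$ the
norming functional of a mean zero function need not have mean zero, a fact
behind Opial's classical example \cite{O}. We exploit it in
Section~\ref{s: products} by taking products of biased random variables.

The full family of products has too large a norm, so in
Section~\ref{s: random} we pass to a random subfamily. The method of hypergraph
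containers \cite{BMS, ST} shows that all dense subsets of the subfamily still
contain bundles. This use of containers is modeled on the work of Balogh and
Solymosi \cite{BS} on collinear points. Our bundles have size close to
$\log n$, so we need good dependence on their size. We get it from an argument
of Campos and Samotij \cite{CS}, which we include.

\section{Notation}

Throughout, $1<p<\infty$ and $1<u\le\min(2,p)$, and $p'$, $u'$ are the conjugate
exponents. Note that $u' \ge 2$. The letters $C, C_0, C_1, \ldots$ stand for
constants that may depend on $p$ and $u$, and on the parameters $\theta$ and $b$
where these are present. The value of $C$ may change between occurrences.
Logarithms are natural, and $y \otimes y = y y^T$.

We abbreviate $\|A\| = \|A\|_{u \to p}$. By duality,
\begin{equation}\label{duality}
  \|A\|^{u'} = \sup_{\|f\|_{p'} \le 1} \sum_i |\ip{f}{A_i}|^{u'}.
\end{equation}
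Since $u \le p$, the norm of a block diagonal matrix is the largest norm of its
blocks. The space $L_p$ over a finite probability space is isometric to some
$\ell_p^m$. We therefore regard a finite family of random variables on such a
space as the columns of a matrix, with the pairing $\ip{f}{x} = \E f x$.

For $y \ne 0$, let $\phi_y = |y|^{p-1} \sign(y) / \|y\|_p^{p-1}$ be the norming
functional of $y$, and let $\phi_0 = 0$. The space $L_p$ has modulus of
smoothness of power type $u$. Equivalently \cite{X}, there is $C_0 \ge 1$ such
that for all $x, y \in L_p$,
\begin{equation}\label{smooth}
  \|y+x\|_p^u \le \|y\|_p^u + u \|y\|_p^{u-1} \ip{\phi_y}{x} + C_0 \|x\|_p^u .
\end{equation}

For a finite set $W$, we denote by $W_t$ the random subset that contains each
element independently with probability $t$. We use Chernoff's bound in the form
\begin{equation}\label{Chernoff}
  \P \{ |W_t| \ge h \} \le 2^{-h} \qquad \text{for } h \ge 6t|W|.
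\end{equation}

\section{Products of biased random variables}\label{s: products}

Here we construct a large family of unit vectors that has many almost parallel
bundles, and whose norm does not grow with the number of vectors.

Let $\xi_0$ take the value $2$ with probability $1/3$ and the value $-1$ with
probability $2/3$. Put $\xi = \xi_0/\|\xi_0\|_p$ and
$\zeta = |\xi|^{p-1} \sign \xi$. Then
$$
\E \xi = 0, \qquad \|\xi\|_p = \|\zeta\|_{p'} = \E \xi \zeta = 1,
\qquad \eta := |\E \zeta| = \frac{|2^{p-1}-2|}{3 \|\xi_0\|_p^{p-1}} .
$$
Thus $\eta > 0$ precisely when $p \ne 2$. Let $(\xi_i,\zeta_i)$, $i \le N$, be
independent copies of $(\xi,\zeta)$.

Fix integers $1 \le j \le k$ and $s \ge 2$, with $k+j \le N$. We call the
$k$-element subsets of $\{1,\ldots,N\}$ {\em faces}, and the $(k+j)$-element
subsets {\em cells}. A {\em bundle} is a set of $s$ distinct faces contained in
one cell. Let $\Omega$ be the set of all faces, and put
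$$
M = |\Omega| = \binom{N}{k}, \qquad B = \binom{k+j}{j}, \qquad
D = \binom{N-k}{j}.
$$
Every cell contains $B$ faces, and every face lies in $D$ cells. Let $\Xi$ be
the matrix with columns
$$
x_v = \prod_{i \in v} \xi_i, \qquad v \in \Omega .
$$
By independence, $\|x_v\|_p = 1$.

\begin{lemma}\label{l: products}
  (i) If $Q \subset \Omega$ contains a bundle, then
  $\|\Xi|_Q\| \ge \eta^j s^{1/u'}$.

  (ii) $\|\Xi\|^u \le C_0^k$.
\end{lemma}

\begin{proof}
(i) Let $Z$ be a cell that contains the bundle, and let
$f = \prod_{i \in Z} \zeta_i$. Then $\|f\|_{p'} = 1$. For every face
$v \subset Z$ we have $\ip{f}{x_v} = (\E \xi\zeta)^k (\E \zeta)^j = \pm \eta^j$.
It remains to apply \eqref{duality}.

(ii) We prove that $\|\sum_v a_v x_v\|_p^u \le C_0^k \sum_v |a_v|^u$ by
induction on $k$, the case $k=0$ being trivial. Group the faces by their largest
element. This gives $\sum_v a_v x_v = \sum_{i \le N} \xi_i h_i$, where $h_i$ is a
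sum of the same form of degree $k-1$ in $\xi_1,\ldots,\xi_{i-1}$. Let
$y_i = \sum_{l \le i} \xi_l h_l$. Both $\phi_{y_{i-1}}$ and $h_i$ are independent
of $\xi_i$, being functions of $\xi_1,\ldots,\xi_{i-1}$. Hence
$\ip{\phi_{y_{i-1}}}{\xi_i h_i} = 0$ and $\|\xi_i h_i\|_p = \|h_i\|_p$. By
\eqref{smooth}, $\|y_i\|_p^u \le \|y_{i-1}\|_p^u + C_0 \|h_i\|_p^u$. Sum over $i$
and apply the induction hypothesis to each $h_i$.
\end{proof}

\section{Random sets of products}\label{s: random}

We now keep a small random part of the columns of $\Xi$. We first show that
this reduces the norm to a power of $\log M$, and then that the bundles survive
in every dense subset of the part we keep. The outcome is
Proposition~\ref{p: main}, from which all our lower bounds follow.

\subsection{The norm of a random set}

A crude estimate is enough here. Its proof covers the level sets of functionals
with the help of the $p$-norm perceptron algorithm \cite{GLS}, in the spirit of
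\cite{Z}.

\begin{lemma}\label{l: norm}
  Let $M \ge 3$ and $0<\rho \le \|\Xi\|^{-u'}$. With probability at least $3/4$,
  the set $V = \Omega_\rho$ satisfies $\|\Xi|_V\|^{u'} \le C \log^2 M$.
\end{lemma}

\begin{proof}
Let $l \ge 0$ be an integer, let $\gamma = 2^{-l/u'}$ and $\|f\|_{p'} \le 1$.
Consider the level set
$$
S(f,l) = \{ v \in \Omega : |\ip{f}{x_v}| \ge \gamma \}.
$$
Start with $y=0$. As long as some $v \in S(f,l)$ has
$|\ip{\phi_y}{x_v}| < \gamma/2$, replace $y$ by $y+x$, where
$x = \sign(\ip{f}{x_v}) \, x_v$. After $\nu$ steps we have
$\|y\|_p \ge \ip{f}{y} \ge \gamma \nu$.

On the other hand, if $y \ne 0$, then \eqref{smooth} and the inequality
$(1+z)^{1/u} \le 1+z/u$ show that at each step
$$
\|y+x\|_p \le \|y\|_p + \gamma/2 + C_0 \|y\|_p^{1-u}.
$$
So the norm grows by at most $3\gamma/4$ when
$\|y\|_p \ge Y := (4C_0/\gamma)^{1/(u-1)}$, and it always grows by at most $1$.
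After $\nu$ steps, therefore, $\|y\|_p \le Y+1+3\gamma\nu/4$. Comparing the two
bounds, we see that the process stops after at most
$4(Y+1)/\gamma \le C_1 \gamma^{-u'} = C_1 2^l$ steps. The final vector $y$
satisfies
$$
S(f,l) \subset W(y,l) := \{ v \in \Omega : |\ip{\phi_y}{x_v}| \ge \gamma/2 \}.
$$

For a given $l$, there are at most $(2M+1)^{C_1 2^l}$ possible final vectors
$y$. For each of them, \eqref{duality} gives
$\rho |W(y,l)| \le \rho \, (2\|\Xi\|/\gamma)^{u'} \le 2^{u'+l}$. Apply
\eqref{Chernoff} with $h = C_2 2^l \log M$. If $C_2$ is large enough, then
$$
\sum_{l \ge 0} (2M+1)^{C_1 2^l} \, 2^{-C_2 2^l \log M} \le \frac{1}{4}.
$$
So with probability at least $3/4$ we have
$|V \cap S(f,l)| \le C_2 2^l \log M$ for all $f$ and all $l$.

On this event, consider $\sum_{v \in V} |\ip{f}{x_v}|^{u'}$. All terms are at
most $1$. For each $0 \le l \le \lceil \log_2 M \rceil$, the terms in
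$[2^{-l}, 2^{1-l})$ contribute at most $2 C_2 \log M$. The remaining terms are
smaller than $1/M$ and contribute at most $1$. The lemma follows from
\eqref{duality}.
\end{proof}

\subsection{Scattered sets}

Call a set of faces {\em scattered} if it contains no bundle. Subsets of
scattered sets are scattered. For $W \subset \Omega$, let $\mu(W)$ be the largest
cardinality of a scattered subset of $W$. In the next two lemmas, the parameters
$\alpha \in (0,1)$ and $t \in (0,1/2]$ are assumed to satisfy
\begin{equation}\label{conditions}
  \alpha B \ge 2s, \qquad N-k \ge j s \, t^{-(s-1)},
\end{equation}
and we put $\beta = \alpha/(16 s B)$.

\begin{lemma}\label{l: many bundles}
  If $W \subset \Omega$ and $|W| \ge \alpha M$, then
  $\E \, \mu(W_t) \le (1-\beta) \, t |W|$.
\end{lemma}

\begin{proof}
There are $MD/B$ cells, and at least $\alpha MD$ pairs $(v,Z)$ of a face
$v \in W$ and a cell $Z \supset v$. The cells with fewer than $\alpha B/2$ faces
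from $W$ account for at most $\alpha MD/2$ pairs. Call the other cells {\em
rich}. There are at least $\alpha MD/(2B)$ of them. Since $\alpha B/2 \ge s$, we
can fix a bundle $E_Z \subset W$ in every rich cell $Z$.

Mark the rich cells independently of each other and of $W_t$, with probability
$$
\pi = \frac{1}{4 s D t^{s-1}}.
$$
This is at most $1$, because $D \ge N-k \ge t^{-(s-1)}$. Call a rich cell $Z$
{\em active} if it is marked and $E_Z \subset W_t$. This has probability
$\pi t^s$.

Condition on $Z$ being active, and count the other active cells $Z'$ for which
$E_{Z'}$ meets $E_Z$. At most $sD$ cells have $|E_{Z'} \cap E_Z| = 1$, and each
is active with probability $\pi t^{s-1}$. Their expected number is at most
$1/4$. Next, two distinct faces lie in at most
$\binom{N-k-1}{j-1} = jD/(N-k)$ common cells. So at most $s^2 jD/(N-k)$ cells
have $|E_{Z'} \cap E_Z| \ge 2$, and each is active with probability at most
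$\pi$. By \eqref{conditions}, their expected number is also at most $1/4$.

Thus, with conditional probability at least $1/2$, the bundle $E_Z$ is disjoint
from the bundles of all other active cells. The expected number of active cells
with this property is at least
$$
\frac{\alpha MD}{2B} \cdot \frac{\pi t^s}{2} = \beta t M \ge \beta t |W|.
$$
Their bundles are disjoint subsets of $W_t$, and a scattered set omits a face
from each of them. Since $\E|W_t| = t|W|$, the lemma follows.
\end{proof}

The next lemma covers all scattered sets by few small sets. Its proof is the
hard-core model argument of \cite[Theorem B]{CS}, with
Lemma~\ref{l: many bundles} supplying the stopping rule.

\begin{lemma}\label{l: containers}
  To every $S \subset \Omega$ with $|S| \le 2tM/\beta$ one can assign a set
  $W(S) \subset \Omega$ with $|W(S)| < \alpha M$, so that every scattered set is
  contained in $S \cup W(S)$ for some such $S$.
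\end{lemma}

\begin{proof}
Let $\lambda = t/(1-t)$, so that $t \le \lambda \le 2t$. For disjoint sets
$S, W \subset \Omega$, put
$$
\Phi(S,W) = \sum \lambda^{|J|},
$$
where the sum is over all $J \subset W$ such that $S \cup J$ is scattered. Then
$\Phi(\emptyset,\Omega) \le (1+\lambda)^M \le e^{2tM}$, and $\Phi(S,W) \ge 1$
whenever $S$ is scattered.

We claim that if $S$ is scattered and $|W| \ge \alpha M$, then some $v \in W$
satisfies
\begin{equation}\label{drop}
  \Phi(S \cup \{v\}, W \setminus \{v\}) \le (1-\beta) \, \Phi(S,W).
\end{equation}
Choose $J$ at random among the sets in the sum, with probability
$\lambda^{|J|}/\Phi(S,W)$. Given $J \setminus \{v\}$, the probability that
$v \in J$ is either $0$ or $\lambda/(1+\lambda) = t$. Revealing the elements of
$W$ one at a time, we can therefore couple $J$ with $W_t$ so that
$J \subset W_t$. As $J$ is scattered, Lemma~\ref{l: many bundles} gives
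$\E|J| \le (1-\beta) t |W|$. Hence some $v \in W$ has
$$
\frac{\lambda \, \Phi(S \cup \{v\}, W \setminus \{v\})}{\Phi(S,W)}
= \P\{v \in J\} \le (1-\beta) t,
$$
and \eqref{drop} follows because $t \le \lambda$.

Fix an ordering of $\Omega$. Given a scattered set $I$, start with
$S = \emptyset$ and $W = \Omega$. While $|W| \ge \alpha M$, take the first
$v \in W$ that satisfies \eqref{drop} and remove it from $W$; if $v \in I$, add
it to $S$. At all times $S \subset I \subset S \cup W$. The quantity $\Phi(S,W)$
never increases, and it is multiplied by at most $1-\beta$ whenever $S$ grows.
At the end, therefore, $1 \le e^{2tM} (1-\beta)^{|S|}$, which gives
$|S| \le 2tM/\beta$.

A face examined by this process belongs to $I$ if and only if it belongs to the
final set $S$. So the final $S$ determines the whole run, and in particular the
final $W$. We call this set $W(S)$. For the sets $S$ that never occur, put
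$W(S) = \emptyset$.
\end{proof}

\subsection{Dense subsets of a random set}

\begin{lemma}\label{l: dense}
  Let $\Lambda$ be an integer larger than a suitable absolute constant. Assume
  that $\alpha \in (0,1)$, $2s/\alpha \le B \le \Lambda$ and $N = \Lambda^{8s}$.
  Let $V = \Omega_{1/\Lambda}$. With probability at least $3/4$, the set $V$ is
  nonempty and every $Q \subset V$ with $|Q| \ge 24 \alpha |V|$ contains a
  bundle.
\end{lemma}

\begin{proof}
Each of the numbers $j$, $k$, $s$ and $1/\alpha$ is at most $B \le \Lambda$. Take
$t = \Lambda^{-8}$. Then
$N-k \ge \Lambda^{8s-6} \ge j s \, t^{-(s-1)}$, so \eqref{conditions} holds.
Moreover, $\beta \ge 1/(8B^2) \ge \Lambda^{-3}$, and hence
$2t/\beta \le 2\Lambda^{-5} \le \alpha$.

It follows that the sets $S \cup W(S)$ of Lemma~\ref{l: containers} have at most
$2\alpha M$ elements, and that their number is at most
$$
\sum_{i \le 2\Lambda^{-5}M} \binom{M}{i}
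\le \Big( \frac{e\Lambda^5}{2} \Big)^{2\Lambda^{-5}M} \le 2^{M/\Lambda^2}.
$$
By \eqref{Chernoff}, each of them meets $V$ in $12\alpha M/\Lambda$ or more
elements with probability at most
$2^{-12\alpha M/\Lambda} \le 2^{-12M/\Lambda^2}$. Note that
$M \ge N \ge \Lambda^{16}$. So with probability at least $7/8$, every scattered
subset of $V$ has fewer than $12\alpha M/\Lambda$ elements. By Chebyshev's
inequality, $|V| \ge M/(2\Lambda)$ with probability at least $7/8$. The two
events together give the conclusion.
\end{proof}

\begin{proposition}\label{p: main}
  Let $p \ne 2$ and $b \ge 1$. For every sufficiently large $L$ there is a matrix
  $X$ with at most $e^L$ columns, each of norm one in $\ell_p$, such that
  $$
  \|X\| \le C L^{2/u'},
  $$
  and every set $Q$ that contains a proportion at least $L^{-b}$ of the columns
  satisfies
  $$
  \|X|_Q\| \ge K(L) := L^{1/u'} \exp \big( -C \sqrt{\log L} \big).
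  $$
  Both estimates also hold for any block diagonal matrix made of copies of $X$.
\end{proposition}

\begin{proof}
Fix an integer $C_3 \ge \max(4, C_0^{u'/u})$, and choose
\begin{gather*}
  j = \big\lceil \sqrt{\log L} \, \big\rceil, \qquad
  k = j \big\lceil L^{(b+2)/j} \big\rceil, \qquad
  \Lambda = C_3^k, \\
  \alpha = \frac{L^{-b}}{24}, \qquad
  s = \Big\lfloor \frac{L}{8 k \log \Lambda} \Big\rfloor, \qquad
  N = \Lambda^{8s}.
\end{gather*}
Then $k \le \exp(C\sqrt{\log L})$. Since $k \log \Lambda = k^2 \log C_3$, for large
$L$ we have
\begin{equation}\label{s large}
  2 \le L \exp \big( -C\sqrt{\log L} \big) \le s \le L.
\end{equation}
Further,
$$
2s/\alpha \le L^{b+2} \le (k/j)^j \le B \le 2^{k+j} \le \Lambda,
\qquad M \le N^k = \Lambda^{8sk} \le e^L,
$$
and $\|\Xi\|^{u'} \le \Lambda$ by Lemma~\ref{l: products}(ii). So both
Lemma~\ref{l: norm} and Lemma~\ref{l: dense} apply to $V = \Omega_{1/\Lambda}$.
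Fix a set $V$ that satisfies both conclusions, and let $X = \Xi|_V$.

Lemma~\ref{l: norm} gives $\|X\|^{u'} \le CL^2$. If $|Q| \ge L^{-b}|V|$, then $Q$
contains a bundle, and $\|X|_Q\| \ge \eta^j s^{1/u'}$ by
Lemma~\ref{l: products}(i). Since $\eta>0$, the choice of $j$ and
\eqref{s large} yield the required bound.

Finally, a block diagonal matrix made of copies of $X$ has norm $\|X\|$. A set
that contains a proportion at least $L^{-b}$ of its columns contains at least
that proportion of the columns of some block.
\end{proof}

\section{The decay of the norm}

We now deduce Theorems~\ref{t: best} and~\ref{t: no decay} and
Corollary~\ref{c: Banach} from Proposition~\ref{p: main}, and compare them with
what random selection achieves.

\subsection{Proof of the lower bound in Theorem~\ref{t: best}}

Apply Proposition~\ref{p: main} with $u=2$, $b=2$ and $L = \log q$. The matrix $X$
has at most $q$ columns. So there is a block diagonal matrix $A$, made of copies
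of $X$, whose number of columns $n$ satisfies $qL^2/2 \le n \le qL^2$. Since
$\|A\| \le CL$,
$$
\sqrt{\frac{q}{n}} \, \|A\| + \max_i \|A_i\|_p \le \sqrt{2} \, C + 1 .
$$
On the other hand, any $q$ columns form a proportion at least $L^{-2}$ of all
columns, so their norm is at least $K(L)$. Hence
$\kappa_p(q) \ge K(L)/(\sqrt{2} \, C+1)$, as claimed. \qed

\subsection{Proof of Theorem~\ref{t: no decay}}

Apply Proposition~\ref{p: main} with $b = 4/\theta$ and $L = \frac12 \log n$. Let
$V$ be the set of columns of $X$. Then $|V| \le \sqrt{n}$, and $\|X\| \le L^2$ for
large $n$. Choose a nonempty set $W \subset V$ that minimizes the ratio
$$
\|X|_W\| \, / \, |W|^{\theta/2}.
$$
Comparing $W$ with $V$, we get
$1 \le \|X|_W\| \le L^2 (|W|/|V|)^{\theta/2}$. Hence $|W| \ge L^{-b}|V|$, and the
matrix $Y = X|_W$ satisfies $K(L) \le \|Y\| \le L^2$. By minimality,
\begin{equation}\label{minimal}
  \|Y|_Q\| \ge (|Q|/|W|)^{\theta/2} \, \|Y\|
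  \qquad \text{for all nonempty } Q \subset W.
\end{equation}

It remains to adjust the number of columns. Let
$m = \lfloor n/|W| \rfloor \ge \lfloor \sqrt{n} \rfloor$. Let $A$ be the block
diagonal matrix that consists of $m$ copies of $Y$ and an identity matrix of size
$n - m|W|$. Then $\|A\| = \|Y\|$, which gives \eqref{large norm}.

Let $Q$ be a nonempty set of columns of $A$, and put $\delta = |Q|/n$. If
$\delta^\theta \|A\| \le 1$, then \eqref{no decay} holds because the columns have
norm one. Otherwise $\delta \ge L^{-2/\theta} \ge 1/m$ for large $n$. There are
$(1-\delta)n$ columns outside $Q$. So in some copy of $Y$, the proportion of
columns outside $Q$ is at most
$$
\frac{(1-\delta) n}{m|W|} \le (1-\delta) \Big( 1+\frac{1}{m} \Big) \le 1-\delta^2 .
$$
Applying \eqref{minimal} to this copy, we obtain
$\|A|_Q\| \ge \delta^\theta \|A\|$. \qed

\subsection{Optimality}\label{s: optimality}

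Let $u=2$ and $2 \le p<\infty$. The space $\ell_{p'}$ has modulus of convexity of
power type $2$, so \cite[Theorem 1]{GMPT} applies to it. It states that for
vectors $z_1,\ldots,z_\nu$ in the unit ball of $\ell_p$, $\nu \ge 2$, and
independent random signs $\e_i$,
\begin{equation}\label{GMPT}
  \E \sup_{\|f\|_{p'} \le 1} \Big| \sum_{i=1}^\nu \e_i \ip{f}{z_i}^2 \Big|
  \le C \sqrt{\log \nu} \,
  \sup_{\|f\|_{p'} \le 1} \Big( \sum_{i=1}^\nu \ip{f}{z_i}^2 \Big)^{1/2}.
\end{equation}
The upper bound in Theorem~\ref{t: best} is contained in the following
proposition. Its proof is that of \cite[Theorem 1.8]{RV}, with \eqref{GMPT} in
place of the Euclidean inequality.

\begin{proposition}\label{p: upper}
  Let $2 \le p<\infty$, and let $A$ have $n$ columns, each of norm at most one in
  $\ell_p$. For every integer $4 \le q \le n$ there is a set $Q$ of $q$ columns
  with
  $$
  \|A|_Q\|_{2 \to p} \le 4 \sqrt{\frac{q}{n}} \, \|A\|_{2 \to p} + C \sqrt{\log q}.
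  $$
\end{proposition}

\begin{proof}
If $q>n/2$, any set will do. Otherwise let $T$ contain each column independently
with probability $\delta = 2q/n$, and put $F = \E \|A|_T\|^2$. By \eqref{duality}
and the standard symmetrization inequality,
$$
F \le \delta \|A\|^2
  + 2 \, \E \sup_{\|f\|_{p'} \le 1} \Big| \sum_{i \in T} \e_i \ip{f}{A_i}^2 \Big|.
$$
Apply \eqref{GMPT} conditionally on $T$, after adding two zero vectors. The
Cauchy--Schwarz and Jensen inequalities then give
$$
F \le \delta \|A\|^2 + C \, \E \Big( \sqrt{\log(2+|T|)} \, \|A|_T\| \Big)
  \le \delta \|A\|^2 + C \sqrt{\log(2+2q)} \, F^{1/2}.
$$
Hence $F \le 2\delta \|A\|^2 + C \log q$. We have $\|A|_T\|^2 \le 4F$ with
probability at least $3/4$. By Chebyshev's inequality, $|T| \ge q$ with
probability at least $1/2$. Fix a set $T$ with both properties, and let $Q$
consist of any $q$ of its elements.
\end{proof}

To verify Remark~\ref{r: no decay}, let $A$ have unit columns and satisfy
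\eqref{no decay} with $u=2$ and $\theta<1/2$. Fix $\delta>0$ with
$4(2\delta)^{1/2-\theta} \le 1/2$, and take $q = \lceil \delta n \rceil$. For large
$n$, Proposition~\ref{p: upper} and \eqref{no decay} give
$\frac12 \delta^\theta \|A\| \le C\sqrt{\log n}$.

\subsection{Proof of Corollary~\ref{c: Banach}}

Let $p_E$ be the supremum of the types of $E$, and $q_E$ the infimum of its
cotypes. By the Maurey--Pisier theorem \cite{MP}, the spaces $\ell_{p_E}$ and
$\ell_{q_E}$ are finitely representable in $E$. Recall also that $\ell_{3/2}$ is
finitely representable in $\ell_1$ and in $\ell_\infty$. So if the conclusion
fails, then $\ell_p$ is finitely representable in $E$ for some $1<p<\infty$,
$p \ne 2$. Consequently $\kappa_E(q) \ge \kappa_p(q)$.

If $p>2$, this contradicts the assumption by Theorem~\ref{t: best}. If $p<2$, take
the $n \times n$ identity matrix in \eqref{kappa}. Its $\ell_2 \to \ell_p$ norm is
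$n^{1/p-1/2}$, and letting $n \to \infty$ gives $\kappa_p(q) \ge q^{1/p-1/2}$. This
is again a contradiction. \qed

\section{The law of large numbers}

It remains to prove Theorem~\ref{t: weights}. We append a constant coordinate to
the columns of our example. This bounds the total weight from below, so that the
heavy points form a set to which Proposition~\ref{p: main} applies.

Apply Proposition~\ref{p: main} with $u=2$, $b=3$ and $L = \log r$. Put
$R = \|X\|$, so that $1 \le R \le CL$. Since $X$ has at most $r$ columns, there is
a block diagonal matrix $A$, made of copies of $X$, whose number of columns
satisfies
$$
2rR^2 \le n \le 4rR^2 .
$$
Let $y$ be uniformly distributed on the $n$ points
$$
z_i = \Big( \frac{\sqrt{n}}{\sqrt{5}\,R} \, A_i, \; \frac{2}{\sqrt{5}} \Big),
\qquad i = 1,\ldots,n .
$$
Since $p \ge 2$, we have $\|z_i\|_p^2 \le n/(5R^2) + 4/5 \le r$ for $r \ge 4$. For
the same reason, for every unit vector $a \in \ell_2^n$,
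$$
\Big\| \frac{1}{\sqrt{n}} \sum_i a_i z_i \Big\|_p^2
\le \frac{\|Aa\|_p^2}{5R^2} + \frac{4}{5n} \Big( \sum_i a_i \Big)^2 \le 1 .
$$
By \eqref{duality}, this means that $\|\E \, y \otimes y\|_{(p)} \le 1$. So
\eqref{normalization} holds.

Now assume \eqref{approximation}. Collecting equal points, we obtain weights
$w_1,\ldots,w_n \ge 0$ on $z_1,\ldots,z_n$, at most $d$ of which are nonzero. Test
\eqref{approximation} on the last coordinate vector. This gives
$\frac45 \sum_i w_i \ge \frac45 - \frac12$, that is,
\begin{equation}\label{total}
  \sum_i w_i \ge \frac{3}{8}.
\end{equation}
Next, $\|\sum_i w_i \, z_i \otimes z_i\|_{(p)} \le 3/2$. Testing this on
functionals whose last coordinate is zero, we get
\begin{equation}\label{weighted}
  \sum_i w_i \ip{f}{A_i}^2 \le \frac{8R^2}{n}
  \qquad \text{for all } \|f\|_{p'} \le 1 .
\end{equation}
In particular, the choice $f = \phi_{A_i}$ shows that $w_i \le 8R^2/n$ for every
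$i$.

Let $Q = \{ i : w_i \ge 1/(8d) \}$. The weights outside $Q$ add up to at most
$1/8$, so by \eqref{total} those in $Q$ add up to at least $1/4$. Hence, for large
$r$,
$$
|Q| \ge \frac{n}{32R^2} \ge L^{-3} n .
$$
Proposition~\ref{p: main} gives $\|A|_Q\| \ge K(L)$. Combining this with
\eqref{weighted} and \eqref{duality}, we obtain $K(L)^2/(8d) \le 8R^2/n$.
Therefore
$$
d \ge \frac{n K(L)^2}{64R^2} \ge \frac{r K(L)^2}{32}
  \ge r \log r \cdot \exp \big( -C\sqrt{\log\log r} \big),
$$
which is the assertion of Theorem~\ref{t: weights}. \qed

\end{document}
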